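# Optimal Factor Compression under Approximate Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference stores a factor compactly by replacing sets of interchangeable arguments with counting random variables. Under exact commutativity, the best choice of sets is unique and easy to find. Under $\varepsilon$-commutativity, different choices compete. We ask how hard it is to find the smallest representation of a factor with $N$ table entries within a given tolerance. For one counting variable, we give a near-linear algorithm that exceeds the tolerance by an arbitrarily small constant factor. For several counting variables, the problem is solvable in time $N^{O(\log\log N)}$, but not in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. Our main result shows that the exponent is optimal unless cliques of logarithmic size in $M$-vertex graphs can be detected in time $M^{o(\log M)}$. This holds even if the tolerance may be exceeded by any constant factor and one only has to distinguish factors compressible to $N^{\eta}$ entries from factors that require $N^{1-\eta}$ entries. Under the same assumption, the factor by which a polynomial-time algorithm must exceed the tolerance is $(\log\log N)^{\Theta(1)}$.

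## 1 Introduction

Probabilistic graphical models describe a joint distribution as a product of factors. The table of a factor grows exponentially with its number of arguments, but it shrinks considerably if some arguments are interchangeable. Such arguments can be replaced by a counting random variable (CRV), which records only how often each value occurs among them. Potentials estimated from data rarely have exact symmetries, so it is natural to allow a small multiplicative error. One then has to decide which arguments to count together, because errors that are acceptable individually may be unacceptable in combination. In this paper, we determine the complexity of this decision.

**Previous work.** Lifted inference was initiated by Poole [16], and CRVs are due to Milch et al. [15]. The advanced colour passing algorithm uses commutative factors to construct lifted models [11]. Exact commutativity can be checked pair by pair [12], so the maximal commutative sets are disjoint and can all be found in near-linear time. Even exact equivalence of truth tables under permutations of arguments is decidable in polynomial time [10].

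Luttermann, Speller, Braun, Gehrke and Möller [13] introduce $\varepsilon$-commutativity and bound the error of compressing a *given* set of arguments. They also show that $\varepsilon$-commutative sets are not closed under unions, so the pairwise method fails. They do not analyse the complexity of choosing the sets. Blais et al. [3] test partial symmetry of Boolean functions, but measure the fraction of wrong entries rather than the largest deviation.

Lower bounds of the form $N^{\Omega(\log\log N)}$ have been derived from the exponential time hypothesis by encoding $n\log n$ bits in a permutation of $n$ objects, notably by Ilango [8], building on Lokshtanov et al. [9]. We use the same encoding idea. Since a recent preprint reports a refutation of that hypothesis [19], we reduce from the clique problem instead.

**Our contributions.** We say that an algorithm has *slack* $L$ if it may merge potentials that differ by a factor of $(1+\varepsilon)^L$, while it is compared with the optimum for $1+\varepsilon$. We prove the following.

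1. A best single CRV can be found with slack $1+\gamma$ in time $N\cdot\mathrm{poly}(\log N,1/\gamma)$ (Thm. 1). Checking all subsets takes time about $N^2$ for Boolean arguments.
2. A best collection of CRVs can be found with slack $L$ in time $N^{O(1+(\log\log N)/L)}$ (Thm. 2).
3. Polynomial time is impossible with slack below two unless $\mathrm{FPT}=\mathrm{W}[1]$ (Thm. 3).
4. If logarithmic cliques cannot be detected in time $M^{o(\log M)}$, then time $N^{o(\log\log N)}$ is impossible for every constant slack, even for approximation ratio $N^{1-\eta}$. Polynomial time is then impossible even with slack $(\log\log N)^{1/60}$ (Thm. 4 and Cor. 1).

The last result rests on an unconditional reduction that also covers compression by arbitrary permutation groups.

**Structure of this paper.** Section 2 recalls $\varepsilon$-commutativity. Section 3 defines optimal compression and presents the algorithms, and Sec. 4 presents the lower bounds. Two longer proofs are given in App. A.

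## 2 Background

We consider a factor $\phi(R_1,\dots,R_n)$ whose arguments share a range of fixed size $\kappa\ge2$. It is given as a table of $N=\kappa^n$ non-negative rational potentials. The tolerance $\varepsilon\in(0,1]$ is rational. Running times omit factors polynomial in the bit length of these numbers, and $\log$ has base two unless indicated otherwise.

A permutation $\pi$ of the arguments maps an assignment $\boldsymbol r$ to an assignment $\pi\boldsymbol r$. For a set $C$ of arguments, $\Pi_C$ is the group of permutations that fix all arguments outside $C$.

**Definition 1 (Defect).** The *defect* of a permutation $\pi$ is
$$\Delta(\pi)=\max_{\boldsymbol r}\,\bigl|\log_{1+\varepsilon}\phi(\boldsymbol r)-\log_{1+\varepsilon}\phi(\pi\boldsymbol r)\bigr|.$$
Here, two zero potentials contribute $0$, and a zero and a positive potential contribute $\infty$. For a permutation group $\Gamma$, let $\Delta(\Gamma)=\max_{\pi\in\Gamma}\Delta(\pi)$.

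The factor is *$\varepsilon$-commutative* with respect to $C$ if $\Delta(\Pi_C)\le1$. This is equivalent to the definition in [13], because $1/(1+\varepsilon)\ge1-\varepsilon$. The triangle inequality gives
$$\Delta(\pi\pi')\le\Delta(\pi)+\Delta(\pi').\tag{1}$$

## 3 Optimal Compression

A representation with several CRVs corresponds to a partition $\mathcal P$ of the arguments, in which singleton blocks are the arguments left uncounted. It stores one potential for each orbit of $\Pi_{\mathcal P}=\prod_{C\in\mathcal P}\Pi_C$ on the assignments.

**Definition 2 (Optimal Compression).** Let $\Delta(\mathcal P)=\Delta(\Pi_{\mathcal P})$ and
$$\mathrm{size}(\mathcal P)=\prod_{C\in\mathcal P}\binom{|C|+\kappa-1}{\kappa-1},\qquad \mathrm{opt}(\phi)=\min\{\mathrm{size}(\mathcal P):\Delta(\mathcal P)\le1\}.$$
An algorithm has *slack* $L$ and *ratio* $A$ if it always returns a partition with $\Delta(\mathcal P)\le L$ and $\mathrm{size}(\mathcal P)\le A\cdot\mathrm{opt}(\phi)$. The ratio is one unless stated otherwise.

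*Example 1.* Let $\phi(r_1,r_2,r_3,r_4)=(1+\varepsilon)^{r_1+3r_3+4r_4}$ with $r_i\in\{0,1\}$. The only $\varepsilon$-commutative pairs are $\{R_1,R_2\}$ and $\{R_3,R_4\}$. Counting either pair reduces the table from 16 to 12 entries. Counting both leaves 9 entries but has defect two. Hence $\mathrm{opt}(\phi)=12$.

The defect is exactly the unavoidable error in the distance of Chan and Darwiche [4], which for positive factors is $D_{CD}(\phi,\phi^*)=\ln\max(\phi^*/\phi)-\ln\min(\phi^*/\phi)$.

**Proposition 1.** *Let $\phi$ be positive. The minimum of $D_{CD}(\phi,\phi^*)$ over positive factors $\phi^*$ that are constant on the orbits of $\Gamma$ is $\Delta(\Gamma)\ln(1+\varepsilon)$.*

*Proof.* Two assignments attaining the defect lie in one orbit, so their quotients $\phi^*/\phi$ differ by the factor $(1+\varepsilon)^{\Delta(\Gamma)}$. Conversely, let $\phi^*$ be the maximum of $\phi$ on each orbit. Then all quotients lie in $[1,(1+\varepsilon)^{\Delta(\Gamma)}]$. ∎

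Slack $L$ thus means exceeding the permitted distance by a factor of $L$.

### 3.1 A Single Counting Variable

We test all subsets simultaneously. The algorithm replaces a maximum by a high moment, as in [18], and evaluates the moments with the fast transforms familiar from subset convolution [2].

**Theorem 1.** *For $\gamma\in(0,1]$, one can compute in time $N\cdot\mathrm{poly}(\log N,1/\gamma)$ a family of argument sets that contains every $C$ with $\Delta(\Pi_C)\le1$ and no $C$ with $\Delta(\Pi_C)>1+\gamma$.*

*Proof.* Let $t=\lceil5/\gamma\rceil$. For each positive potential, compute an integer $g(\boldsymbol r)$ within distance one of $t\log_{1+\varepsilon}\phi(\boldsymbol r)$. Give all zero potentials a common integer value at least $3t$ below the others. Write $\boldsymbol r\sim_C\boldsymbol r'$ if the two assignments lie in the same orbit of $\Pi_C$. The largest value of $|g(\boldsymbol r)-g(\boldsymbol r')|$ over such pairs is at most $t+2$ if $\Delta(\Pi_C)\le1$, and at least $t+3$ if $\Delta(\Pi_C)>1+\gamma$.

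Choose an even $p=O(t\log N)$ with $(t+3)^p>N^2(t+2)^p$. It suffices to accept $C$ exactly when
$$S_C=\sum_{\boldsymbol r\sim_C\boldsymbol r'}\bigl(g(\boldsymbol r)-g(\boldsymbol r')\bigr)^p\le N^2(t+2)^p.$$

We have $\boldsymbol r\sim_C\boldsymbol r'$ if and only if the assignments agree outside $C$ and have the same overall histogram. Split $S_C$ by histogram and expand the power. This yields at most $(n+1)^\kappa(p+1)$ sums of the form
$$B_C=\sum_{\boldsymbol r,\boldsymbol r'\text{ agree outside }C}F(\boldsymbol r)F'(\boldsymbol r'),$$
where the integer tables $F,F'$ do not depend on $C$.

Fix an orthogonal integer basis $v_0,\dots,v_{\kappa-1}$ of $\mathbb R^\kappa$ with $v_0=(1,\dots,1)$, and let $v_{\boldsymbol j}=v_{j_1}\otimes\dots\otimes v_{j_n}$. The matrix of the bilinear form $B_C$ is $\kappa^{|C|}$ times the orthogonal projection onto the tables that do not depend on the arguments in $C$. Hence
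$$B_C=\kappa^{|C|}\sum_{\boldsymbol j:\ j_i=0\text{ for all }R_i\in C}\frac{\langle F,v_{\boldsymbol j}\rangle\langle F',v_{\boldsymbol j}\rangle}{\|v_{\boldsymbol j}\|^2}.$$
All inner products are obtained in $O(nN)$ operations by transforming one coordinate at a time. After grouping the summands by the support of $\boldsymbol j$, a subset-sum transform gives all $B_C$ in $O(n2^n)$ operations. All numbers have bit length polynomial in $n$, $1/\gamma$ and the input precision. ∎

A largest member of this family is at least as large as every $\varepsilon$-commutative set.

### 3.2 Several Counting Variables

There are $2^{\Theta(n\log n)}=N^{\Theta(\log\log N)}$ partitions. Slack allows us to search through parts of a partition separately, a standard idea in exponential-time approximation [5].

**Theorem 2.** *For every integer $L\ge1$, optimal compression can be solved with slack $L$ in time $N^{O(1+(\log\log N)/L)}$, uniformly in $L$.*

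*Proof.* We may assume $L\le n$. Call a partition of a subset $U$ of the arguments a *piece* if it has only one block or if $|U|\le4n/L$. Its group and its size are the products over its own blocks. There are at most $2^n(1+n^{4n/L})$ pieces, and the defect of each can be computed in time $N^{O(1)}$.

For every $U$, record a smallest piece on $U$ of defect at most one, if there is any. Dynamic programming over subsets then finds, in $O(L3^n)$ steps, a smallest partition composed of at most $L$ recorded pieces. By (1), its defect is at most $L$.

It remains to split an optimal partition into at most $L$ pieces. These automatically have defect at most one. For $L\le4$, the whole partition is a piece. Otherwise, let each block with more than $2n/L$ arguments form its own piece. Collect the other blocks greedily, closing a piece as soon as it has more than $2n/L$ arguments. All pieces except possibly one have more than $2n/L$ arguments, so there are at most $L/2+1\le L$ of them. ∎

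In particular, slack $\lceil\log\log N\rceil$ is achievable in polynomial time.

## 4 Lower Bounds

By Thm. 2, optimal compression is not NP-hard unless all of NP can be solved in time $N^{O(\log\log N)}$. We therefore reduce from finding small cliques. All results in this section hold for every fixed $\varepsilon$ and for positive factors with Boolean arguments.

We identify a Boolean assignment with the set of arguments assigned one. A *probe* on a set $Z$ of arguments is a function $f:2^Z\to\{0,\dots,K\}$. A single factor can hold many probes.

**Lemma 1.** *Given $J\ge2$ probes on $Z$, there is a factor on $Z$ and $a=\lceil\log J\rceil$ additional arguments with the following properties. A permutation that moves an additional argument has defect at least $K$. Every other permutation $\pi$ has defect $\max_f\max_{x\subseteq Z}|f(x)-f(\pi x)|$.*

*Proof.* Let $y\mapsto f_y$ map $\{0,1\}^a$ onto the probes, and put
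$$\phi(y,x)=(1+\varepsilon)^{\,2K\sum_{i=1}^a iy_i+f_y(x)}.$$
The second property is immediate. For the first, consider assignments with a single one. Their exponent lies in $[0,K]$ if that one is in $Z$, and in $[2Ki,2Ki+K]$ if it is the $i$-th additional argument. These intervals are at distance at least $K$ from each other. ∎

### 4.1 Slack below Two

**Theorem 3.** *For $k\le\frac12\log\log M$, deciding whether an $M$-vertex graph has a $k$-clique reduces in polynomial time to $M^{o(1)}$ instances of optimal compression with any slack below two and $N=M^{4+o(1)}$. Hence, a polynomial-time algorithm with slack below two implies $\mathrm{FPT}=\mathrm{W}[1]$.*

*Proof.* Identify the vertices with distinct non-zero elements of $\mathbb F_{2^B}$, where $B=\lceil\log(M+1)\rceil$. Let $Z=X\mathbin{\dot\cup}Y$ with $|X|=|Y|=2B$, and view the bit string $\sigma(u)=(u,u^3)$ as a subset of $X$. For $u\ne v$, the symmetric difference $\sigma(u)\oplus\sigma(v)$ determines $\{u,v\}$. Indeed, it determines $u+v$, and then $uv$ through $u^3+v^3=(u+v)^3+uv(u+v)$.

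We build one instance for each tuple $(Y_1,\dots,Y_k)$ of distinct non-empty subsets of $Y$, up to renaming the elements of $Y$. Such a tuple is determined by the sizes of its $2^k$ Venn regions, so there are at most $(2B+1)^{2^k}=M^{o(1)}$ instances.

Each probe has value two on one *source* set, zero on some *forbidden* sets, and one elsewhere. We apply Lemma 1 with $K=2$ to the following probes.

- For $z\in Z$, the source is $\{z\}$. The other singletons on the same side as $z$ are forbidden.
- For each $i$, the source is $Y_i$. The subsets of $X$ not of the form $\sigma(u)$ for a vertex $u$ are forbidden.
- For $i<j$, the source is $Y_i\oplus Y_j$. The subsets of $X$ not of the form $\sigma(u)\oplus\sigma(v)$ for an edge $uv$ are forbidden.

The factor has $4B+O(\log B)$ arguments. In a partition of defect below two, the additional arguments are singletons and each block has at most one argument from each side. Its size is therefore at least $3^{2B}2^a$, with equality exactly when its blocks on $Z$ form a perfect matching $\mu:Y\to X$.

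For such a matching, the only subset of $X$ in the orbit of a set $x\subseteq Y$ is $\mu(x)$. The defect is thus at most one if $\mu(Y_i)=\sigma(u_i)$ for all $i$ and some clique $u_1,\dots,u_k$, and it is two otherwise. Every $k$-clique arises in this way for some tuple. Hence, the algorithm returns size $3^{2B}2^a$ on some instance if and only if there is a $k$-clique.

If $k>\frac12\log\log M$, exhaustive search takes time bounded by a function of $k$. The last claim follows since the clique problem is $\mathrm{W}[1]$-complete [6]. ∎

### 4.2 Arbitrary Slack

The preceding construction cannot be amplified by raising the value of a source. By (1), a forbidden move that is a composition of a few permitted moves necessarily has small defect. We overcome this obstacle by arranging the permitted moves along a hypergraph without short cycles, and by encoding the clique so that every false solution makes many forbidden moves at once.

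**Theorem 4.** *There is a deterministic reduction with the following properties. Its input is an $M$-vertex graph, a sufficiently large integer $k$ with $\log M\le k\le M$, and an integer $2\le L\le(\log k)^{1/59}$. In time polynomial in $N=2^n$, it outputs a positive factor with*
$$n=O\!\left(L^{59}\,\frac{k\log M}{\log k}\right)$$
*Boolean arguments and potentials of $\mathrm{poly}(n)$ bits such that:*

1. *If the graph has a $k$-clique, then $\mathrm{opt}(\phi)\le N^{1/L}$.*
2. *Otherwise, every permutation group $\Gamma$ with $\Delta(\Gamma)\le L$ has at least $N^{1-1/L}$ orbits on the assignments.*

We first describe the encoding and state two lemmas.

**Parameters.** Put
$$K=4L,\qquad \alpha=\frac1{12K^2},\qquad \rho=\frac{\alpha^4}{200},\qquad w=\frac{16K^3}{\rho},\qquad m=k\log M.$$
Let $q$ be the least prime with $(\rho q/6)^6\log q\ge2m$. Let $\mathbb F=\mathbb F_q$ and $d=\lfloor\rho q\rfloor$. Since $k\le m\le k^2$, we have $\log q=\Theta(\log k)$ and $q^6=O(\rho^{-6}m/\log k)$. For large $k$, this gives $K\le(\ln q)^{1/10}$ and $1/q\le\rho$. The set of *positions* is
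$$Z=\mathbb F^6\times\{1,\dots,w\},\qquad |Z|=O(K^{59}m/\log k).$$
A position $(p,j)$ lies *over* the point $p$. From now on, all polynomials have total degree at most $d$, and all subspaces are affine.

**Words.** Let $\Sigma$ be the field whose order is the largest power of two not exceeding $q^{1/(8K^3)}$. For large $k$, we have $|\Sigma|\ge w$ and $|\Sigma|^{16K^3}\ge q$. A Reed–Solomon code of dimension $16K^3$ therefore gives a map $\mathrm{Enc}:\mathbb F\to\Sigma^w$ under which the images of distinct elements agree in at most $\rho w$ coordinates.

A polynomial $g$ on a subspace $U$ defines the word $\hat g(p,j)=\mathrm{Enc}(g(p))_j$ on the positions over $U$. By the Schwartz–Zippel lemma, distinct polynomials agree on at most a $d/q\le\rho$ fraction of $U$. Hence
$$g\ne g'\ \Longrightarrow\ \hat g,\hat g'\text{ agree on at most a }2\rho\text{ fraction of the positions over }U.\tag{2}$$

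**Storing vertices.** Fix $S\subseteq\mathbb F$ with $|S|=\lfloor d/6\rfloor+1>\rho q/6$. Every function $S^6\to\mathbb F$ extends to a polynomial $G$ on $\mathbb F^6$. Put $h=|S|^3$, so that $h^2\log q\ge2m\ge\log^2M$.

For each of the $h$ points $s\in S^3$, the values of $G$ on $\{s\}\times S^3$ can store $\lfloor h\log q/\log M\rfloor\ge k/h$ vertices. We can thus fix points $s_1,\dots,s_k\in S^3$ and decoding maps $v_1,\dots,v_k$ such that the vertex $v_i(G)$ depends only on the values on $\{s_i\}\times S^3$, and every $k$-tuple of vertices is decoded from some $G$.

For a polynomial $g$ on a hyperplane $U$, the vertex $v_i(g)$ is defined whenever $\{s_i\}\times\mathbb F^3\subseteq U$. We call $g$ *admissible* if $v_i(g)$ and $v_j(g)$ are adjacent for all $i\ne j$ for which both are defined.

**Cells.** Partition $Z$ into the *cells*
$$\{(\tau,\tau^2+b_2,\dots,\tau^6+b_6):\tau\in\mathbb F\}\times\{j\},\qquad b_2,\dots,b_6\in\mathbb F,\quad 1\le j\le w.$$
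Each cell has $q$ positions. At most six of them lie over any hyperplane, since substituting into the hyperplane's equation gives a non-trivial equation of degree at most six in $\tau$.

**Definition 3 (Refutation).** A partial word $c:T\to\Sigma$ with $\emptyset\ne T\subseteq Z$ is a *refutation* if $T$ has at most one position in each cell and lies over a hyperplane $U$ such that, for every admissible $g$ on $U$, the word $\hat g$ agrees with $c$ on at most $|T|/K$ positions.

**Lemma 2.**

1. *If the graph has a $k$-clique, there is a word $c^*:Z\to\Sigma$ that agrees with every refutation $c:T\to\Sigma$ on at most $|T|/K$ positions.*
2. *Otherwise, every partial word defined on at least $|Z|/K$ positions has a restriction that is a refutation.*

The proof, given in App. A, adapts the low-degree test of Raz and Safra [17]. As in the combinatorial gap theorem of Barto and Kozik [1], a single rejecting test is enough. This keeps the encoding short.

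The second lemma is a labelled version of the high-girth construction of Erdős and Hajnal [7] and is also proved in App. A. Paths and cycles of a hypergraph are those of its incidence graph, and their length is the number of hyperedges they use.

**Lemma 3.** *There is a hypergraph on $q$ vertices with at most $q^2$ edges, each of size $K^2$ and carrying a labelling $\lambda_e:e\to\Sigma$, such that:*

1. *There is no cycle of length at most $2K$.*
2. *For every vertex set $T$ with $|T|\ge q/K$ and every $c:T\to\Sigma$, some edge $e\subseteq T$ has $\lambda_e=c|_e$.*

*Proof of Thm. 4.* Find a hypergraph as in Lemma 3 by exhaustive search, in time $2^{O(q^3)}$. Let $H$ consist of one copy of it on each cell. For $x\subseteq Z$, let $\mathrm{dist}_H(z,x)$ be the minimum of $K$ and the distance from $z$ to the nearest element of $x$. It equals $K$ if no element of $x$ is reachable. We use two kinds of probes.

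- For each $z\in Z$, we use $f_z(x)=\mathrm{dist}_H(z,x)$.
- For each family $E=(e_z)_{z\in T}$ of edges with $z\in e_z$ such that $z\mapsto\lambda_{e_z}(z)$ is a refutation, we use
$$f_E(x)=\left\lfloor\frac1{2|T|}\sum_{z\in T}\mathrm{dist}_{H-e_z}(z,x)\right\rfloor,$$
where $H-e$ is $H$ without the edge $e$.

Let $\phi$ be the factor given by Lemma 1.

*Size and time.* There are at most $2q^6$ hyperplanes, each with $q^5w$ positions over it. So there are at most $|Z|+2q^6(q^2+1)^{q^5w}$ probes. The number of additional arguments is $a=O(q^5w\log q)$, which is at most $|Z|/K$ for large $k$. A refutation can be recognised by enumerating the hyperplanes and the at most $q^{q^5}$ polynomials on each. The bounds on $n$, the bit length and the running time follow.

*Case 1: The graph has a $k$-clique.* Take $c^*$ from Lemma 2. Let $\mathcal M$ be a maximal family of disjoint edges $e$ with $\lambda_e=c^*|_e$. By Lemma 3, it leaves fewer than $q/K$ positions uncovered in each cell. Let $\mathcal P$ consist of the edges of $\mathcal M$ and singletons. Since $K^2+1\le2^K$,
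$$\mathrm{size}(\mathcal P)\le(K^2+1)^{|Z|/K^2}\,2^{|Z|/K+a}\le2^{3|Z|/K}\le N^{1/L}.$$

A permutation $\pi\in\Pi_{\mathcal P}$ moves positions only within edges of $\mathcal M$. Replacing $x$ by $\pi x$ therefore changes $\mathrm{dist}_H(z,x)$ by at most one. The same holds for $\mathrm{dist}_{H-e_z}(z,x)$ unless $e_z\in\mathcal M$, in which case the change is at most $K$.

If $e_z\in\mathcal M$, then $\lambda_{e_z}(z)=c^*(z)$. By Lemma 2, this happens for at most $|T|/K$ positions $z\in T$. The sum in $f_E$ thus changes by at most $2|T|$, and $f_E$ changes by at most one. Hence $\Delta(\mathcal P)\le1$.

*Case 2: The graph has no $k$-clique.* Let $\Delta(\pi)\le L$. By Lemma 1, $\pi$ fixes all additional arguments and changes every probe by at most $L$. Let $D\subseteq Z$ be the set of positions it moves.

For $z\in D$, we have $f_z(\{z\})=0$, so $\pi z$ is at distance at most $L$ from $z$. In particular, it lies in the same cell. Let $e_z$ be the first edge of a shortest path from $z$ to $\pi z$. Then
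$$\mathrm{dist}_{H-e_z}(z,\{\pi z\})=K,\tag{3}$$
because a second path of length below $K$ would create a cycle of length below $2K$.

Suppose that $|D|\ge|Z|/K$. By Lemma 2, the word $z\mapsto\lambda_{e_z}(z)$ restricts to a refutation on some $T\subseteq D$. Let $E=(e_z)_{z\in T}$. Clearly $f_E(T)=0$. For each $z\in T$, the only element of $\pi T$ in the cell of $z$ is $\pi z$. So (3) gives $f_E(\pi T)=K/2>L$, a contradiction.

Thus, if $\Delta(\Gamma)\le L$, every element of $\Gamma$ moves fewer than $n/K$ arguments. An argument that is not fixed by all of $\Gamma$ is moved by at least half of its elements, so there are at most $2n/K$ such arguments. Assignments that differ on a fixed argument lie in different orbits. Hence there are at least $2^{n-2n/K}\ge N^{1-1/L}$ orbits. ∎

To turn the reduction into a lower bound, we use the following assumption.

**Hypothesis 1.** *No deterministic algorithm decides in time $M^{o(\log M)}$ whether an $M$-vertex graph has a clique of size $\lceil3\log M\rceil$.*

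A uniformly random graph has no such clique with high probability. Hypothesis 1 is therefore implied by the strongish planted clique hypothesis [14], which asserts that, for some $\delta\in(0,\frac12)$, a planted clique of size $M^\delta$ cannot be detected in time $M^{o(\log M)}$.

**Corollary 1.** *Assume Hypothesis 1.*

1. *For all constants $L\ge1$ and $\eta\in(0,1)$, no algorithm with slack $L$ and ratio $N^{1-\eta}$ runs in time $N^{o(\log\log N)}$.*
2. *Let $\Lambda=(\log\log N)^{1/60}$. No polynomial-time algorithm has slack $\Lambda$ and ratio $N^{1-3/\Lambda}$ for all large $N$.*

*Proof.* Apply Thm. 4 with $k=\lceil3\log M\rceil$. An algorithm with slack $L$ and ratio $N^{1-3/L}$ returns size at most $N^{1-2/L}$ in the first case of the theorem and at least $N^{1-1/L}$ in the second. It therefore decides the clique instance.

For the first claim, increase $L$ to an integer at least $3/\eta$. Then $n\log n=O(k\log M)$, so $N^{o(\log\log N)}=M^{o(\log M)}$.

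For the second, take $L=\lceil(2\log k)^{1/60}\rceil$. Then $n=o(k\log M)$. In particular, $n\le k^2$ and $\Lambda\le L$ for large $M$, and $N^{O(1)}=M^{o(\log M)}$. ∎

## 5 Conclusion

We have shown that the cost of exploiting approximate commutativity depends sharply on how many sets of arguments are counted. One set can be chosen in near-linear time with arbitrarily small constant excess in the tolerance. Under Hypothesis 1, the running time $N^{O(\log\log N)}$ for choosing all sets is optimal up to the constant in the exponent, for every constant slack and even for very weak approximation ratios.

The lower bounds are asymptotic and involve large constants, so they do not rule out good heuristics on learned factors. We have not evaluated the algorithms experimentally. Under Hypothesis 1, the least slack achievable in polynomial time lies between $(\log\log N)^{1/60}$ and $O(\log\log N)$, and its exact order remains open. It is also open whether $\mathrm{FPT}\ne\mathrm{W}[1]$ alone excludes every constant slack.

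## References

1. Barto, L., Kozik, M.: Combinatorial gap theorem and reductions between promise CSPs. SODA (2022)
2. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: Fast subset convolution. STOC (2007)
3. Blais, E., Weinstein, A., Yoshida, Y.: Partially symmetric functions are efficiently isomorphism-testable. FOCS (2012)
4. Chan, H., Darwiche, A.: A distance measure for bounding probabilistic belief change. Int. J. Approx. Reason. 38 (2005)
5. Cygan, M., Kowalik, Ł., Wykurz, M.: Exponential-time approximation of weighted set cover. Inf. Process. Lett. 109 (2009)
6. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. 141 (1995)
7. Erdős, P., Hajnal, A.: On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hungar. 17 (1966)
8. Ilango, R.: Constant depth formula and partial function versions of MCSP are hard. FOCS (2020)
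9. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. 47 (2018)
10. Luks, E.M.: Hypergraph isomorphism and structural equivalence of Boolean functions. STOC (1999)
11. Luttermann, M., Braun, T., Möller, R., Gehrke, M.: Colour passing revisited: Lifted model construction with commutative factors. AAAI (2024)
12. Luttermann, M., Möller, R., Gehrke, M.: On the detection of commutative factors in factor graphs: Necessary and sufficient conditions. arXiv:2605.26908 (2026)
13. Luttermann, M., Speller, J., Braun, T., Gehrke, M., Möller, R.: Lifted model construction under approximate commutativity. arXiv:2608.24713 (2026)
14. Manurangsi, P., Rubinstein, A., Schramm, T.: The strongish planted clique hypothesis and its consequences. ITCS (2021)
15. Milch, B., Zettlemoyer, L.S., Kersting, K., Haimes, M., Kaelbling, L.P.: Lifted probabilistic inference with counting formulas. AAAI (2008)
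16. Poole, D.: First-order probabilistic inference. IJCAI (2003)
17. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC (1997)
18. Serang, O.: A fast numerical method for max-convolution and the application to efficient max-product inference in Bayesian networks. J. Comput. Biol. 22 (2015)
19. A refutation of #ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699 (2026)

## A Detailed Proofs

### A.1 Proof of Lemma 2

For the first part, choose $G$ so that $v_1(G),\dots,v_k(G)$ form a clique. Its restriction to every hyperplane is admissible, so $c^*=\hat G$ has the required property.

For the second part, let $c:D\to\Sigma$ with $|D|\ge|Z|/K$, and suppose that no restriction of $c$ is a refutation. Any set of positions over a hyperplane has a subset of at least one sixth of its size with at most one position per cell. Consequently:

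> (∗) For every hyperplane $U$ and every non-empty $T\subseteq D$ over $U$, there is an admissible $g$ on $U$ such that $\hat g$ agrees with $c$ on more than $|T|/(6K)$ positions of $T$.

Let $V\ge q^6$ be the number of hyperplanes, and let $W=q^5w$ be the number of positions over each. Then $|Z|=qW$, and every point lies on $V/q$ hyperplanes.

*Step 1: Local polynomials.* Let $D_U$ be the part of $D$ over $U$. Then $\sum_U|D_U|\ge VW/K$. Call $U$ *heavy* if $|D_U|\ge W/(2K)$. Heavy hyperplanes contribute at least $VW/(2K)$ to the sum.

For each heavy $U$, apply (∗) to $D_U$. This gives a polynomial $g_U$ whose agreement set $A_U\subseteq D_U$ satisfies
$$|A_U|\ge\alpha W,\qquad\sum_{U\text{ heavy}}|A_U|\ge\alpha VW.$$

*Step 2: The consistency graph.* Join two distinct heavy hyperplanes if their polynomials coincide on their intersection, which may be empty. By the Cauchy–Schwarz inequality,
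$$\sum_{U,U'}|A_U\cap A_{U'}|\ge\frac{(\alpha VW)^2}{qW}=\alpha^2V^2\,\frac Wq.$$
The terms with $U=U'$ contribute at most $VW\le\rho V^2W/q$ in total. A non-adjacent pair contributes at most $2\rho W/q$ by (2), and an adjacent pair contributes at most $W/q$. Hence there are at least $(\alpha^2-3\rho)V^2/2\ge\beta V^2$ edges, where $\beta=\alpha^2/4$. Note that $\rho=0.08\beta^2$.

Repeatedly deleting vertices of degree below $\beta V$ removes fewer than $\beta V^2$ edges. It leaves a non-empty induced subgraph of minimum degree at least $\beta V$, in which we work from now on.

Two non-adjacent hyperplanes $U,U'$ have at most $2\rho V$ common neighbours. To see this, take a line $\ell\subseteq U\cap U'$ through a point where $g_U$ and $g_{U'}$ differ. They agree on at most $d$ points of $\ell$. A common neighbour either contains one of these points or misses $\ell$. At most $V/q$ hyperplanes miss $\ell$, so there are at most $(d+1)V/q\le2\rho V$ common neighbours.

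*Step 3: Many pairwise consistent hyperplanes.* The neighbourhoods of $t=\lceil2/\beta\rceil\le3/\beta$ independent vertices would cover at least
$$t\beta V-t^2\rho V\ge(2-0.72)V>V$$
vertices. So a maximum independent set $I$ has fewer than $2/\beta$ members.

Fix $U_0\in I$, and let $Q$ consist of the neighbours of $U_0$ that are adjacent to no other member of $I$. Then $|Q|\ge\beta V-4\rho V/\beta\ge\beta V/2$. The members of $Q$ are pairwise adjacent, since two non-adjacent members could replace $U_0$ and enlarge $I$.

*Step 4: A global polynomial.* Call $U$ *transversal* to distinct hyperplanes $U_1,\dots,U_j$ if the sets $U\cap U_i$ are $j$ distinct hyperplanes of $U$. Otherwise, $U$ is equal or parallel to some $U_i$, or it contains a non-empty intersection $U_i\cap U_{i'}$ with $i\ne i'$. For $j\le d+1$, the number of non-transversal hyperplanes is therefore at most
$$jq+\binom j2(q+1)\le q^3\le\beta V/4.$$
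So we can choose $U_1,\dots,U_{d+1}\in Q$, each transversal to its predecessors. Let $\ell_i$ be an affine form defining $U_i$.

We construct polynomials $G_j$ that agree with $g_{U_i}$ on $U_i$ for all $i\le j$, starting from $G_0=0$. Let $j\le d$. On $U_{j+1}$, the difference $g_{U_{j+1}}-G_j$ vanishes on $j$ distinct hyperplanes. Since its degree is at most $d<q$, it equals $\ell_1\cdots\ell_jP$ on $U_{j+1}$ for some $P$ of degree at most $d-j$. Extend $P$ to $\mathbb F^6$ without increasing its degree, and put $G_{j+1}=G_j+\ell_1\cdots\ell_jP$.

Let $G=G_{d+1}$. At least $\beta V/4$ members $U$ of $Q$ are transversal to $U_1,\dots,U_{d+1}$. For each of them, $g_U-G|_U$ vanishes on $d+1$ distinct hyperplanes of $U$ and is therefore zero. So $\hat G$ agrees with $c$ on $A_U$. Since each position lies over $V/q$ hyperplanes, $\hat G$ agrees with $c$ on at least
$$\frac{(\beta V/4)\,\alpha W}{V/q}=\frac{\alpha^3qW}{16}$$
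positions.

*Step 5: The contradiction.* The graph has no $k$-clique, so $v_i(G)$ and $v_j(G)$ are non-adjacent for some $i\ne j$. Choose a line $\ell\subseteq\mathbb F^3$ through $s_i$ and $s_j$. The subspace $\ell\times\mathbb F^3$ has codimension two, and the $q+1$ hyperplanes containing it cover $\mathbb F^6$. Over one of them, say $U$, the word $\hat G$ agrees with $c$ on a set $T$ of at least $\alpha^3W/32$ positions.

By (∗), there is an admissible $g$ on $U$ such that $\hat g$ agrees with $\hat G$ on more than
$$\frac{\alpha^3W}{192K}\ge\frac{\alpha^4W}{16}>2\rho W$$
positions. By (2), $g=G|_U$. But $G|_U$ is not admissible, by the choice of $i$ and $j$. ∎

### A.2 Proof of Lemma 3

Recall that $q$ is large, $K\le(\ln q)^{1/10}$ and $|\Sigma|^{K^2}\le q^{1/(8K)}$. Choose $t=\lfloor q^{1+1/(4K)}\rfloor$ edges of size $K^2$, together with their labellings, independently and uniformly at random.

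An edge contains two given vertices with probability at most $K^4/q^2$. The expected number of cycles of length at most $2K$ is therefore at most
$$\sum_{j=2}^{2K}q^jt^j\left(\frac{K^4}{q^2}\right)^j\le2K\cdot K^{8K}q^{1/2}=o(q).$$
With probability $1-o(1)$, there are at most $q$ such cycles.

Fix $T$ with $|T|\ge q/K$ and $c:T\to\Sigma$. The number of edges $e\subseteq T$ with $\lambda_e=c|_e$ is binomially distributed with mean
$$\mu\ge t\,(2K)^{-K^2}q^{-1/(8K)}\ge16q\ln q.$$
The last inequality holds because both $K^2\ln(2K)$ and $\ln\ln q$ are $o((\ln q)/K)$. By the Chernoff bound, this number is at most $\mu/2$ with probability at most $e^{-\mu/8}\le q^{-2q}$. There are at most $(|\Sigma|+1)^q\le q^q$ pairs $(T,c)$. So, with probability $1-o(1)$, each pair has more than $q$ suitable edges.

Fix an outcome with both properties and delete one edge from every short cycle. At most $q$ edges are deleted, so each pair $(T,c)$ retains a suitable edge. ∎
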